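# Space and Stretch in Graph Neighborhood Sketching

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *all-distances sketches (ADSs)* of an $n$-vertex graph with accuracy parameter $k$ occupy about $nk\ln n$ words. The *sketch retrieval shortcuts* of Akiba and Yano store much less on real networks and rebuild any one ADS on demand, but their worst-case size is unchanged. We ask how small such a retrieval index can be if the retrieved sketch may overestimate distances by a bounded factor, called the *stretch*.

For undirected graphs with polynomially bounded integer lengths, we give an index of $O(nk\,\varepsilon^{-1}\log(2/\varepsilon))$ words that returns an ADS with stretch $1+\varepsilon<2$ in time linear in its length. This size is optimal up to a constant factor whenever $\log n\ge 8\varepsilon^{-1}(\varepsilon^{-1}+\log k)$. A second index has stretch $(2t-1)(1+\varepsilon)$ and, for fixed $\varepsilon$, expected size $O(nk^{1/t})$. For fixed $t$ and small $\varepsilon$, this exponent is optimal under the Erdős girth conjecture. In particular, $O(n)$ words suffice for stretch $O(\log 2k)$. For $k\le n^{1/4}$, we prove unconditionally that linear size requires stretch $\Omega(\log k)$, and that $\Omega(nk\log n)$ words are necessary in the worst case both for exact retrieval and for constant stretch on directed graphs.

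**Keywords**

Graphs; All-distances sketches; Distance oracles; Space lower bounds

## 1. INTRODUCTION

Neighborhood sizes, closeness centralities, and many other quantities in network analysis are sums over the vertices around a given vertex. Evaluating one exactly may take a search of the whole graph, so on large graphs they are estimated from precomputed samples.

The standard sample is the *all-distances sketch (ADS)* of Cohen [5, 6]. The ADS of a vertex $u$ holds, for every radius at once, a uniform sample of $k$ vertices from the ball of that radius around $u$. It has about $k\ln n$ entries. The factor $k$ pays for accuracy, and the factor $\ln n$ pays for the range of ball sizes.

Akiba and Yano [2] observed that the sketches need not be stored, provided that any one of them can be retrieved quickly. Their *sketch retrieval shortcuts (SRS)* save about an order of magnitude on real networks. Their worst-case bound is still $O(nk\log n)$, and they note that a clique attains it. However, the sketches of a clique are nearly identical, so this example says little about other indexes. Approximate ADSs with distance error $1+\varepsilon$ are also known [6], but they were introduced to speed up construction and are stored vertex by vertex. This raises our question. *Once retrieval replaces storage, how much of the size $nk\log n$ is necessary?*

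The closest results concern distance oracles. Thorup and Zwick [11] approximate all distances within a factor $2t-1$ in $O(tn^{1+1/t})$ words. Forster et al. [8] recently used that oracle to form approximate balls and estimate their sizes within a factor $t+1$. Abraham, Bartal, and Neiman [1] obtain $O(nk^{1/t}\log^2k)$ bits with stretch $O(t)$, but only for distances from a vertex to its $k$ nearest neighbors. We need samples from balls of all sizes, with a number of words per vertex that does not grow with $n$.

### 1.1 Contributions

Table 1 summarizes our answer. For exact retrieval, no encoding improves on plain ADSs by more than a constant factor in the worst case. On undirected graphs, any fixed stretch above 1 removes the factor $\log n$, and larger stretch reduces the factor $k$ to a constant.

**Table 1: Size of a retrieval index.** Lengths are polynomially bounded integers. Upper bounds outside the second row hold in expectation.

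| Graphs | Stretch | Upper bound (words) | Lower bound |
|---|---|---|---|
| Undirected | $1$ | $O(nk\log n)$ [6, 2] | $\Omega(nk\log n)$ words (i) |
| Undirected | $1+\varepsilon<2$ | $O(nk\,\varepsilon^{-1}\log(2/\varepsilon))$ | Matching (ii) |
| Undirected | $(2t-1)(1+\varepsilon)<2t+1$, with $t,\varepsilon$ fixed | $O(nk^{1/t})$ | $\Omega(nk^{1/t})$ bits (iii) |
| Undirected | $O(\log 2k)$ | $O(n)$ | $O(n)$ words force stretch $\Omega(\log k)$ (i) |
| Directed | Any constant | $O(nk\log n)$ [6, 2] | $\Omega(nk\log n)$ words (i) |

(i) For $k\le n^{1/4}$. (ii) For $\log n\ge8\varepsilon^{-1}(\varepsilon^{-1}+\log k)$. (iii) Under the girth conjecture, and unconditionally for $t=1,2,3,5$.

Our first index is the *sketch retrieval forest (SRF)*. Its underlying idea is that, after a small perturbation of the distances, the sketches of nearby vertices have identical tails. Each tail is stored once, and a sketch is read along a path in a forest. The second index also shares the samples within each distance scale.

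Both indexes return the exact ADS of a perturbed distance function that is independent of the sampling. Thus, the usual bottom-$k$ estimator applies unchanged. Neither index needs the graph at retrieval time, and both can be built in $\tilde O((m+n)k/\varepsilon)$ expected time on a graph with $m$ edges. The results are asymptotic, and we report no experiments.

**Organization.** Section 2 fixes the notation and the model. Section 3 reviews ADSs and defines stretch. Sections 4 and 5 present the two indexes, and Section 6 constructs them. Section 7 proves the lower bounds, and Section 8 concludes.

## 2. PRELIMINARIES

### 2.1 Notations

Let $G=(V,E)$ have $n$ vertices and $m$ edges. It is undirected unless stated otherwise, and its edge lengths are integers in $[1,n^c]$ for a constant $c\ge1$. We write $d(u,v)$ for the distance and
$$B(u,\delta)=\{v\mid d(u,v)\le\delta\},\qquad B(C,\delta)=\bigcup_{u\in C}B(u,\delta).$$
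The diameter of a vertex set is measured by $d$. Logarithms are binary, and $\tilde O$ hides powers of $\log n$.

Let $1\le k\le n$. Every vertex has an independent uniform *rank* $r(v)\in[0,1]$. For $X\subseteq V$, let $\operatorname{bot}(X)$ consist of the $k$ lowest-ranked vertices of $X$, or of all of $X$ if $|X|<k$. We repeatedly use two facts:
$$v\in X\subseteq Y\ \text{ and }\ v\in\operatorname{bot}(Y)\ \Longrightarrow\ v\in\operatorname{bot}(X),\tag{1}$$
$$\operatorname{bot}(X\cup Y)=\operatorname{bot}(\operatorname{bot}(X)\cup\operatorname{bot}(Y)).\tag{2}$$

### 2.2 Retrieval Indexes

An *index* is a bit string computed from $G$ and the ranks, possibly with further randomness. The retrieval algorithm receives the index, a vertex $u$, and access to the ranks, and it must always return a correct sketch of $u$. Any part of $G$ that it reads counts as part of the index. A word has $\Theta(\log n)$ bits. Our algorithms use only the order of the ranks, which can be stored in $n$ words.

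## 3. ALL-DISTANCES SKETCHES

### 3.1 Definition

**Definition 3.1** (ADS with stretch)**:** *Let $\tilde d(u,\cdot)$ be a function that is independent of the ranks and satisfies $d(u,v)\le\tilde d(u,v)\le\sigma d(u,v)$ for all $v$. Let $\tilde B(u,\delta)=\{v\mid\tilde d(u,v)\le\delta\}$. Then*
$$\{(v,\tilde d(u,v))\mid d(u,v)<\infty,\ v\in\operatorname{bot}(\tilde B(u,\tilde d(u,v)))\}$$
*is an* ADS of $u$ with stretch $\sigma$.

The function $\tilde d$ need not be a metric. For $\sigma=1$, this is the ADS without tie-breaking [4, 6], which is the usual ADS when distances are distinct. The version in [2] breaks ties by vertex ID and contains this one. Our upper bounds use Definition 3.1, and our lower bounds cover both versions.

The $i$-th vertex in the order of $\tilde d(u,\cdot)$ is included with probability at most $\min\{1,k/i\}$. Hence, the expected length of the sketch is $O(k\log n)$.

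### 3.2 Estimation

By (1), the sketch contains $\operatorname{bot}(\tilde B(u,\delta))$ for every $\delta$. For $k\ge3$, the bottom-$k$ estimator therefore estimates $|\tilde B(u,\delta)|$ without bias and with coefficient of variation at most $1/\sqrt{k-2}$ [6, Section 4.2]. The estimated quantity lies between $|B(u,\delta/\sigma)|$ and $|B(u,\delta)|$.

For a nonincreasing decay function $\alpha\ge0$, the centrality $\sum_v\alpha(\tilde d(u,v))$ over reachable $v$ is a nonnegative combination of these ball sizes. Standard deviation is subadditive, so the same bound holds for it. For $\alpha(x)=1/(1+x)$, for example, this centrality is within a factor $\sigma$ of the true one.

## 4. SKETCH RETRIEVAL FORESTS

In this section, we present the index for stretch $1+\varepsilon$. Throughout Sections 4–6, we let $0<\varepsilon\le1$ and $\eta=\varepsilon/5$.

### 4.1 Underlying Idea

Rounding the radii to powers of $1+\eta$ leaves $O(\eta^{-1}\log n)$ scales with $k$ entries per vertex at each, which saves nothing. However, a cluster of diameter $\eta\rho$ can share a single sample for radius $\rho$. The cluster needs a new sample only if some outside vertex is within distance $\rho$. In that case, it can be merged with another cluster once the radius has grown by a factor of about $1/\eta$.

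Thus, we charge the samples to the merges, of which there are fewer than $n$. A similar count appears in the metric compression scheme of Indyk and Wagner [9], who reduce a cluster hierarchy to $O(n\log(1/\varepsilon))$ nodes.

### 4.2 Definition and Properties

#### 4.2.1 Scales and Clusters

Let $\rho_0=0$ and $\rho_j=\lfloor(1+\eta)(\rho_{j-1}+1)\rfloor$. Then
$$(1+\eta)\rho_{j-1}<\rho_j\le(1+\eta)(\rho_{j-1}+1).\tag{3}$$
We stop at the first $J$ with $\rho_J\ge n^{c+1}$, so $J=O(\eta^{-1}\log n)$.

We define partitions $\mathcal P_0,\mathcal P_1,\ldots$ of $V$ into *clusters*, starting from the singletons. Given $\mathcal P_h$, call two clusters adjacent if an edge of length at most $5^h$ joins them. Choose an inclusion-minimal set of adjacencies that touches every non-isolated cluster. It forms vertex-disjoint stars, and merging each star gives $\mathcal P_{h+1}$.

Clusters of $\mathcal P_h$ have diameter at most $5^h-1$. This follows by induction from $3(5^h-1)+2\cdot5^h\le5^{h+1}-1$.

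For $1\le j\le J$, let $h(j)$ be the largest $h$ with $5^h-1\le\eta\rho_j$. The clusters of $\mathcal P_{h(j)}$ are the *clusters at scale $j$*, and they have diameter at most $\eta\rho_j$. For such a cluster $C$, the pair $(C,j)$ is *active* if an edge of length at most $\rho_j$ leaves $C$.

**Lemma 4.1:** *(a) If $\rho_{j-1}<d(u,v)\le\rho_j$, then the clusters of $u$ and $v$ at scale $j$ are both active. (b) There are $O(n\varepsilon^{-1}\log(2/\varepsilon))$ active pairs.*

*Proof.* (a) By (3), $\eta\rho_j<\rho_{j-1}+1\le d(u,v)$. The two clusters are therefore distinct, and a shortest path between $u$ and $v$ contains an edge leaving each of them.

(b) Let $n_h=|\mathcal P_h|$ and $g=1+\lceil\log_5(1/\eta)\rceil$. If $h(j)=h$, then $\rho_j<5^{h+1}/\eta\le5^{h+g}$. Hence, an active cluster at scale $j$ is merged no later than in the step from $\mathcal P_{h+g}$ to $\mathcal P_{h+g+1}$.

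A cluster of $\mathcal P_{h+g+1}$ made of $s\ge2$ clusters of $\mathcal P_h$ contributes $s-1\ge s/2$ to $n_h-n_{h+g+1}$. Thus, scale $j$ has at most $2(n_h-n_{h+g+1})$ active clusters. The sum of this expression over all $h$ telescopes to at most $2(g+1)n$.

It remains to show that each $h$ equals $h(j)$ for $O(1/\eta)$ scales. For $h=0$, their radii are distinct integers below $4/\eta$. For $h\ge1$, their radii are within a factor 6 of one another, and (3) applies. □

#### 4.2.2 Covers

The next definition isolates what both of our indexes must provide.

**Definition 4.2** (Cover)**:** *For $\gamma\ge1$, a* $\gamma$-cover *assigns a set $X(C,j)\subseteq V$ to every active pair, independently of the ranks, such that for all $u\in C$,*
$$B(u,\rho_j)\setminus B(u,\rho_{j-1})\ \subseteq\ X(C,j)\ \subseteq\ B(u,\gamma\rho_j).$$

**Lemma 4.3:** *Fix a $\gamma$-cover and a vertex $u$. Let $(C_1,j_1),\ldots,(C_p,j_p)$ be the active pairs whose clusters contain $u$, in increasing order of scale. Let $U_0=\{u\}$ and $U_i=U_{i-1}\cup X(C_i,j_i)$. Then $(u,0)$ and the pairs*
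$$(v,\lfloor\gamma\rho_{j_i}\rfloor),\qquad 1\le i\le p,\quad v\in\operatorname{bot}(U_i)\setminus\operatorname{bot}(U_{i-1}),$$
*form an ADS of $u$ with stretch $\gamma(1+\eta)$.*

*Proof.* Set $\tilde d(u,u)=0$, set $\tilde d(u,v)=\lfloor\gamma\rho_{j_i}\rfloor$ for $v\in U_i\setminus U_{i-1}$, and set $\tilde d(u,v)=\infty$ outside $U_p$. Since distances are integers, the right inclusion in Definition 4.2 gives $\tilde d\ge d$.

Suppose that $\rho_{j-1}<d(u,v)\le\rho_j$. By Lemma 4.1(a), the cluster $C$ of $u$ at scale $j$ is active, and then $v\in X(C,j)$. By (3), $\tilde d(u,v)\le\gamma\rho_j\le\gamma(1+\eta)d(u,v)$.

The values $\lfloor\gamma\rho_j\rfloor$ are strictly increasing, so the balls of $\tilde d(u,\cdot)$ are the sets $U_i$. The entries of its ADS other than $u$ thus come from the sets $\operatorname{bot}(U_i)\setminus U_{i-1}$. By (1), these equal $\operatorname{bot}(U_i)\setminus\operatorname{bot}(U_{i-1})$. □

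#### 4.2.3 The Forest

The *cluster forest* has a leaf $(\{u\},0)$ for each vertex and a node for each active pair. The parent of $(C,j)$ is the active pair $(C',j')$ with $C\subseteq C'$ and the smallest $j'>j$, if there is one. The proper ancestors of the leaf of $u$ are exactly the pairs listed in Lemma 4.3.

For a node $x=(C,j)$, let $K(x)=\operatorname{bot}(B(C,\rho_j))$.

**Definition 4.4** (SRF)**:** *Let $\operatorname{next}(x)$ be the lowest ancestor $y$ of $x$ with $K(y)\ne K(x)$, if there is one. The* sketch retrieval forest *consists of the nodes reachable from the leaves by $\operatorname{next}$. Each stores its radius and, when $\operatorname{next}(x)$ exists, this pointer and the set $\operatorname{new}(x)=K(\operatorname{next}(x))\setminus K(x)$.*

### 4.3 Retrieving an ADS from the SRF

Algorithm 1 follows the pointers and concatenates the stored sets.

**Algorithm 1:** Retrieving an ADS of vertex $u$.

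```
Procedure Retrieve-Forest(u)
1   A ← {(u, 0)};  x ← the leaf of u;
2   while next(x) exists do
3       ρ ← the radius of next(x);
4       for all v ∈ new(x) do add (v, ⌊(1 + η)ρ⌋) to A;
5       x ← next(x);
6   return A;
```

**Theorem 4.5:** *On an undirected graph with polynomially bounded integer lengths, Retrieve-Forest returns an ADS with stretch $1+\varepsilon$ in time linear in its length. The SRF occupies $O(nk\,\varepsilon^{-1}\log(2/\varepsilon))$ words. Its expected size is also $O(nk\log n)$.*

*Proof.* The sets $X(C,j)=B(C,\rho_j)$ form a $(1+\eta)$-cover, because $C$ has diameter at most $\eta\rho_j$. They increase along every path to a root, so $U_i=X(C_i,j_i)$ in Lemma 4.3.

The algorithm skips exactly the nodes at which $K$ does not change. It therefore returns the pairs of that lemma, with stretch $(1+\eta)^2\le1+\varepsilon$. Each set $\operatorname{new}(x)$ is nonempty, since $K(\operatorname{next}(x))$ differs from $K(x)$ and is at least as large. This proves the time bound.

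Each node takes $O(k)$ words, so Lemma 4.1(b) gives the first size bound. Every stored node is read by some retrieval. Hence, the size is also at most a constant times the total length of the $n$ sketches. □

## 5. TRADING STRETCH FOR SPACE

We now reduce the cost of an active pair from $k$ words to $O(\kappa)$ words, where $t\ge1$ is an integer and $\kappa=k^{1/t}$. We may assume $t\le\lfloor\log2k\rfloor$, as this value already gives $\kappa\le2$.

Only a $\kappa/k$ fraction of the active clusters will store a sample. A cluster close to one of these borrows its sample. Any other cluster describes its surroundings by a few shared lists of clusters, from which a sample is extracted on demand.

The random levels and the alternation between the two endpoints come from Thorup and Zwick [11]. The count in Lemma 5.2, which avoids a factor $t$, is in the spirit of the exponential-shift analyses of spanners [10, 7].

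### 5.1 Covering One Scale

Fix a scale $j$, and let $R=(1+2\eta)\rho_j$. Choose one representative vertex from each active cluster, independently of the ranks, and let $Z$ be the set of representatives. Give each $w\in Z$ an independent *level* $\lambda(w)\in\{0,\ldots,t-1\}$ with $\Pr[\lambda(w)\ge i]=\kappa^{-i}$ for $0\le i\le t-1$.

For $i\ge0$, we say that $w$ *$i$-serves* $z\in Z$ if $\lambda(w)\ge i$ and $d(z,w)\le iR$. All congruences below are modulo 2.

- Let $a(z)$ be the largest $i\equiv t-1$ for which some representative $i$-serves $z$, and let $p_a(z)$ be such a representative.
- Define $b(z)$ and $p_b(z)$ in the same way for $i\equiv t$.

If no such $i$ exists, the value is $-1$. Every $z$ 0-serves itself, so one of the functions $a,b$ is nonnegative everywhere. By parity, it follows that
$$a(x)\ne b(y)\qquad\text{for all }x,y\in Z.\tag{4}$$

A pair $(w,i)$ is *near* $z$ if $0\le i\le t-2$ and $d(z,w)\le(i+1)R$. Define
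$$\operatorname{Out}(x)=\{(w,i)\text{ near }x\mid i\equiv t,\ i>a(x),\ \lambda(w)\ge i\},$$
$$\operatorname{In}(y)=\{(w,i)\text{ near }y\mid i\equiv t-1,\ i>b(y),\ \lambda(w)\ge i\}.$$
For $0\le i\le t-2$, define the *block*
$$Y(w,i)=\begin{cases}\{y\in Z\mid b(y)=i,\ p_b(y)=w\}&\text{if }i\equiv t,\\ \{y\in Z\mid(w,i)\in\operatorname{In}(y)\}&\text{if }i\equiv t-1.\end{cases}$$

We call $x$ *heavy* if $a(x)=t-1$ and *light* otherwise. The blocks of a light $x$ are $Y(w,i)$ for $(w,i)\in\operatorname{Out}(x)$, together with $Y(p_a(x),a(x))$ if $a(x)\ge0$.

**Lemma 5.1:** *The blocks of a light representative $x$ are disjoint. Their union contains every $y\in Z$ with $d(x,y)\le R$, and it is contained in $B(x,(2t-3)R)$.*

*Proof.* The blocks from $\operatorname{Out}(x)$ correspond to distinct values of $(p_b(y),b(y))$, and their members satisfy $b(y)>a(x)$. Members of the remaining block satisfy $b(y)<a(x)$. Hence, the blocks are disjoint.

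Let $d(x,y)\le R$. Both $a(x)$ and $b(y)$ are at most $t-2$, and they differ by (4).

- If $b(y)>a(x)$, then $d(x,p_b(y))\le(b(y)+1)R$, so $(p_b(y),b(y))\in\operatorname{Out}(x)$.
- If $a(x)>b(y)$, then $d(y,p_a(x))\le(a(x)+1)R$, so $(p_a(x),a(x))\in\operatorname{In}(y)$.

In both cases, $y$ lies in a block of $x$.

Finally, let $y$ lie in a block $Y(w,i)$ of $x$. One of $x,y$ is within $iR$ of $w$, and the other is within $(i+1)R$. Thus, $d(x,y)\le(2i+1)R\le(2t-3)R$. □

**Lemma 5.2:** *For every $x\in Z$, the expected sizes of $\operatorname{Out}(x)$ and $\operatorname{In}(x)$ are at most $\kappa$.*

*Proof.* Consider the pairs $(w,i)$ near $x$ with $i\equiv t$. This set of pairs does not depend on the levels. Let $F_{w,i}$ be the event that no representative other than $w$ $i'$-serves $x$ for any $i'>i$ with $i'\equiv t-1$. It is independent of $\lambda(w)$.

If $(w,i)\in\operatorname{Out}(x)$, then $F_{w,i}$ holds. Moreover, $\lambda(w)=i$, since otherwise $w$ would $(i+1)$-serve $x$ and give $a(x)>i$. As $\Pr[\lambda(w)=i]\le\kappa\Pr[\lambda(w)=i+1]$, we obtain
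$$\Pr[(w,i)\in\operatorname{Out}(x)]\le\kappa\Pr[E_{w,i}],\qquad E_{w,i}=F_{w,i}\cap\{\lambda(w)=i+1\}.$$

The events $E_{w,i}$ are pairwise disjoint. This is clear for two pairs with the same $w$. If $w\ne w'$ and $i\le i'$, then under $E_{w',i'}$ the representative $w'$ $(i'+1)$-serves $x$, which contradicts $F_{w,i}$. Summing over the pairs proves the bound for $\operatorname{Out}(x)$. Exchanging the two parities proves it for $\operatorname{In}(x)$. □

For an active cluster $C$ with representative $x$, we now define $X(C,j)$.

- If $x$ is heavy, then $X(C,j)=B(p_a(x),tR)$.
- If $x$ is light, then $X(C,j)$ is the union of the clusters whose representatives lie in the blocks of $x$.

**Lemma 5.3:** *These sets form a $\gamma$-cover with $\gamma=(2t-1)(1+3\eta)$.*

*Proof.* Let $u\in C$ and $\rho_{j-1}<d(u,v)\le\rho_j$. If $x$ is heavy, then $d(p_a(x),v)\le(t-1)R+\eta\rho_j+\rho_j\le tR$. If $x$ is light, then the cluster of $v$ is active by Lemma 4.1(a). Its representative is within $R$ of $x$, so Lemma 5.1 applies. Thus, $v\in X(C,j)$ in both cases.

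Conversely, a vertex of $X(C,j)$ is within $\eta\rho_j+(2t-1)R$ of $u$ in the heavy case, and within $2\eta\rho_j+(2t-3)R$ in the light case. Both bounds are at most $\gamma\rho_j$. □

### 5.2 Storage and Retrieval

Any two clusters are nested or disjoint, so we can order $V$ such that every cluster is an interval. The index stores the following.

1. The cluster forest, without the sets $K(x)$.
2. This order of $V$, with a structure that finds the lowest-ranked vertex of any interval. Such a structure takes $O(n)$ words and $O(1)$ query time [3].
3. For each scale and each representative $w$ of level $t-1$, the set $\operatorname{bot}(B(w,tR))$, sorted by rank.
4. Each nonempty block, as the list of the intervals of its clusters, sorted by lowest rank.
5. For each heavy representative $x$, a pointer to the sample of $p_a(x)$. For each light one, pointers to its nonempty blocks.

In the light case, we extract $\operatorname{bot}(X(C,j))$ with a heap of intervals keyed by lowest rank. Initially, the heap holds the first interval of each block. Each step removes the top interval, reports its lowest-ranked vertex, and inserts the at most two remaining subintervals. If the removed interval was a whole cluster, the next interval of its block, if any, is inserted as well. We stop after $k$ steps or when the heap is empty.

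Every unreported vertex lies either in an interval of the heap or in a cluster that follows one in a sorted block. As the blocks are disjoint, the vertices are reported in increasing rank without repetition.

**Algorithm 2:** Retrieving an ADS from blocks.

```
Procedure Retrieve-Blocks(u)
1   A ← {(u, 0)};  K ← {u};
2   for each proper ancestor (C, j) of the leaf of u, upward, do
3       M ← bot(X(C, j)), read from a sample or extracted from blocks;
4       K' ← bot(K ∪ M);
5       for all v ∈ K' \ K do add (v, ⌊γρ_j⌋) to A;
6       K ← K';
7   return A;
```

**Theorem 5.4:** *On an undirected graph with polynomially bounded integer lengths, Retrieve-Blocks returns an ADS with stretch $(2t-1)(1+\varepsilon)$ in $O(\varepsilon^{-1}k\log(2k)\log n)$ expected time. The expected size of the index is $O(nk^{1/t}\varepsilon^{-1}\log(2/\varepsilon))$ words.*

*Proof.* By (2), the successive values of $K$ are the sets $\operatorname{bot}(U_i)$ of Lemma 4.3. By Lemma 5.3, the stretch is at most $(2t-1)(1+3\eta)(1+\eta)\le(2t-1)(1+\varepsilon)$.

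At one scale, the samples take at most $k\kappa^{-(t-1)}|Z|=\kappa|Z|$ entries in expectation. The blocks have at most $|Z|+\sum_y|\operatorname{In}(y)|$ members, and there are at most $|Z|+\sum_x|\operatorname{Out}(x)|$ pointers. By Lemma 5.2, the expected total is $O(\kappa|Z|)$. Lemma 4.1(b) now gives the size bound.

Extraction from $s$ blocks takes $O(s+k\log(s+2k))$ time. Since $\mathbb E[s]\le\kappa+1\le k+1$, Jensen's inequality bounds its expectation by $O(k\log2k)$. The rest of an iteration merges sorted lists in $O(k)$ time, and there are at most $J$ iterations. □

Taking $\varepsilon=1$ and $t=\lfloor\log2k\rfloor$ gives the following.

**Corollary 5.5:** *On the same graphs, an index of expected size $O(n)$ returns an ADS with stretch $O(\log2k)$ in $O(k\log(2k)\log n)$ expected time.*

## 6. CONSTRUCTION VIA ADS

We build both indexes from the exact ADSs. Pruned Dijkstra searches compute these in $\tilde O((m+n)k)$ expected time [5, 6].

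**Lemma 6.1:** *The indexes of Theorems 4.5 and 5.4 can be constructed in $\tilde O((m+n)k/\varepsilon)$ expected time.*

*Proof.* We need $O(\log n)$ partitions. For each, one pass over the adjacencies finds the stars: delete an adjacency whenever both of its ends still have another. The active pairs and their parents are then found in $\tilde O(m+n)$ time per scale.

For the SRF, we read $\operatorname{bot}(B(u,\rho_j))$ from the ADS of $u$ and combine these sets within each cluster by (2). This takes $\tilde O(nk)$ expected time per scale. The pointers are computed from the roots downward, by comparing each $K(x)$ with that of the parent.

For the second index, fix a scale. The samples are again read from the ADSs. Let $Z_i=\{w\in Z\mid\lambda(w)\ge i\}$. One multi-source Dijkstra search from each $Z_i$ determines $a$, $b$, $p_a$, and $p_b$.

If $(w,i)$ belongs to $\operatorname{Out}(z)$ or $\operatorname{In}(z)$, then nothing $(i+1)$-serves $z$. Hence, $z$ belongs to
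$$D(w,i)=\{v\in V\mid d(v,w)<d(v,Z_{i+1})\}.$$
As in [11], this set contains the shortest paths from $w$ to its members, so a pruned Dijkstra search finds it together with the distances.

Each member of $Z_i$ enters $Z_{i+1}$ independently with probability $1/\kappa$. Listing $Z_i$ by distance from $v$ shows that $v$ lies in at most $\kappa$ of the sets $D(w,i)$, $w\in Z_i$, in expectation. Thus, the searches and the sorting of the blocks take $\tilde O(t\kappa(m+n))$ expected time per scale, and $t\kappa=\tilde O(k)$. □

## 7. LOWER BOUNDS

The lower bounds allow unlimited retrieval time and need only a weak form of correctness. Call a list of pairs $(v,\delta)$ *$\sigma$-valid* for $u$ if the following hold.

- Every pair satisfies $\delta\ge d(u,v)$.
- Every reachable $v$ with $v\in\operatorname{bot}(B(u,\sigma d(u,v)))$ is listed with $\delta\le\sigma d(u,v)$.

By (1), an ADS with stretch $\sigma$ is $\sigma$-valid, and an exact ADS with any tie-breaking rule is 1-valid. A *$\sigma$-scheme* is a method of indexing and retrieval that always returns $\sigma$-valid lists. Its *size* is the maximum, over $n$-vertex graphs, of the expected size of the index.

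### 7.1 An Encoding Lemma

Let $n$ be sufficiently large and $k\le n^{1/4}$. We use a random graph with $L\le\log n$ *layers*. Layer $i$ is specified by a length $w_i$ and an integer $1\le s_i\le\sqrt n$. It consists of $s_i$ groups of $q_i=\lfloor n/(2Ls_i)\rfloor$ vertices each.

There is also a set $S$ of $\lfloor n/2\rfloor$ *sources*, and the remaining vertices are isolated. Each source independently picks a uniform vertex from each group and is joined to it by an edge with the length of that layer. In the directed version, edges point away from the sources.

Let $\beta_i=\mathbb E|B(u,\sigma w_i)|$ for a source $u$, and let
$$\mu_i=\frac{ks_i}{k+\beta_i}.$$

**Lemma 7.1:** *If $\mu_i\ge1/8$ for all $i$, then every $\sigma$-scheme uses $\Omega(n\sum_i\mu_i)$ words in expectation on this random graph.*

*Proof.* First, fix the ranks and the random choices of the scheme. For a bit string $z$, consider the list retrieved for $u$ from $z$. Let $Q_z(u,i)$ be $\operatorname{bot}$ of the set of vertices listed with $\delta\le\sigma w_i$, or the empty set if retrieval fails. Let $H_z(G)$ count, over all $u$ and $i$, the edges from $u$ to layer $i$ that end in $Q_z(u,i)$.

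Put $\theta=\min_iq_i/k$, so $\theta\ge n^{1/5}$ for large $n$. For fixed $z$, the variable $H_z$ is a sum of independent indicators, one for each source and group. Its mean is at most $|S|L/\theta$. Therefore, $\mathbb E[\theta^{H_z}]\le e^{|S|L}$.

Let $z(G)$ be the actual index and $H=H_{z(G)}(G)$. Since $\sum_z2^{-2|z|-1}=1$,
$$\mathbb E\big[2^{-2|z(G)|-1}\theta^{H}\big]\le\sum_z2^{-2|z|-1}\,\mathbb E[\theta^{H_z}]\le e^{|S|L}.$$
Jensen's inequality gives
$$2\,\mathbb E|z(G)|+1\ \ge\ \mathbb E[H]\log\theta-2|S|L.\tag{5}$$
This remains true after averaging over the ranks and the choices of the scheme.

Next, fix $G$ and an edge $(u,v)$ from a source to layer $i$. Suppose that $v\in\operatorname{bot}(B(u,\sigma w_i))$. Since $d(u,v)\le w_i$, (1) and validity show that $v$ is listed with $\delta\le\sigma w_i$. All vertices so listed lie in $B(u,\sigma w_i)$. Hence, $v\in Q_{z(G)}(u,i)$ by (1).

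Over the ranks, this event has probability at least $k/(k+|B(u,\sigma w_i)|)$. Each source has $s_i$ such edges, so convexity gives $\mathbb E[H]\ge|S|\sum_i\mu_i$. As $L\le8\sum_i\mu_i$, the right side of (5) is at least $|S|(\log\theta-16)\sum_i\mu_i$. This is $\Omega(n\log n\sum_i\mu_i)$ bits. □

To bound $\beta_i$, we count paths.

**Lemma 7.2:** *The expected number of simple paths from a given source whose successive edges belong to layers $i_1,\ldots,i_p$ is at most $\prod_{e=1}^p2Ls_{i_e}$.*

*Proof.* A given path is present with probability at most $\prod_e1/q_{i_e}$. A step into layer $i$ has at most $s_iq_i$ possible endpoints. A step out of it has at most $|S|\le2Ls_iq_i$. □

### 7.2 Exact Retrieval and Directed Graphs

**Theorem 7.3:** *Let $k\le n^{1/4}$.*

*(a) For $0\le\varepsilon<1$, every $(1+\varepsilon)$-scheme for weighted undirected graphs has size $\Omega(nk\min\{1/\varepsilon,\log n\})$ words. In particular, exact retrieval requires $\Omega(nk\log n)$ words.*

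*(b) For $\sigma\ge1$, every $\sigma$-scheme for weighted directed graphs has size $\Omega(nk\log n/\log2\sigma)$ words.*

*Proof.* In both parts, take $s_i=k2^i$ and $L\le(\log n)/4$. We choose the lengths so that $B(u,\sigma w_i)$ consists of $u$ and its neighbors in layers $1,\ldots,i$. Then $\beta_i\le2s_i$ and $\mu_i\ge k/3$, and Lemma 7.1 gives $\Omega(nkL)$ words.

For (a), let $\sigma=1+\varepsilon$, $L=\max\{1,\lfloor\frac14\min\{1/\varepsilon,\log n\}\rfloor\}$, and $w_i=2L+i$. If $L=1$, then $\sigma w_1<2w_1$. Otherwise, $\varepsilon w_i<1$, so $\sigma w_i<w_i+1<2w_1$. In either case, a path of length at most $\sigma w_i$ has at most one edge, which belongs to one of the first $i$ layers.

For (b), let $L=\max\{1,\lfloor\log n/(4\log2\sigma)\rfloor\}$ and $w_i=(\lfloor\sigma\rfloor+1)^{i-1}\le n$. Every path has at most one edge, and $w_{i+1}>\sigma w_i$. □

Thus, for $k\le n^{1/4}$, the worst-case bound of SRSs [2] is optimal among all exact indexes.

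### 7.3 Optimality of the SRF

The factor $\log(2/\varepsilon)$ in Theorem 4.5 arises because a cluster stays active for many scales before it is merged. We show that it cannot be avoided.

**Theorem 7.4:** *Let $0<\varepsilon<1$ and $\log n\ge8\varepsilon^{-1}(\varepsilon^{-1}+\log k)$. Every $(1+\varepsilon)$-scheme for weighted undirected graphs has size $\Omega(nk\,\varepsilon^{-1}\log(2/\varepsilon))$ words, where the constant is independent of $k$ and $\varepsilon$.*

*Proof.* The hypothesis implies $k\le n^{1/4}$. By Theorem 7.3(a), we may assume that $\varepsilon$ is below a sufficiently small absolute constant.

Let $w_1=\lceil1/\varepsilon\rceil$, $w_{i+1}=\lfloor(1+\varepsilon)w_i\rfloor+1$, and $x_i=w_i/w_1$. Then
$$(1+\varepsilon)x_i<x_{i+1}\le(1+2\varepsilon)x_i.$$
Let $L$ be the largest index with $x_L^2\le1/(3\varepsilon)$. The two inequalities give $L=\Omega(\varepsilon^{-1}\log(2/\varepsilon))$ and $L\le\varepsilon^{-2}\le\log n$.

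Set $M=k2^{w_1}$ and $s_i=\lceil M^{x_i^2}\rceil$. By the hypothesis, $k\le s_i\le2M^{1/\varepsilon}\le\sqrt n$. We bound $\beta_i$ by counting the simple paths from $u$ of length at most $(1+\varepsilon)w_i$.

*Paths with one edge* use layers $1,\ldots,i$. Consecutive values of $M^{x_i^2}$ differ by a factor of at least $M^{2\varepsilon}\ge2$. Hence, there are at most $4M^{x_i^2}$ such paths.

*Paths with $p\ge2$ edges* have edge lengths $y_1w_1,\ldots,y_pw_1$, where every $y_e\ge1$ and $\sum_ey_e\le(1+\varepsilon)x_i$. Since $(1+\varepsilon)^2x_i^2\le x_i^2+3\varepsilon x_i^2\le x_i^2+1$,
$$\sum_ey_e^2\ \le\ \Big(\sum_ey_e\Big)^2-p(p-1)\ \le\ x_i^2+1-p(p-1)\ \le\ x_i^2-p/2.$$
There are at most $L^p$ sequences of layers. By Lemma 7.2, each contributes at most $(4L)^pM^{x_i^2-p/2}$ paths in expectation. For small $\varepsilon$, we have $\sqrt M\ge2^{1/(2\varepsilon)}\ge8L^2$. The expected total is therefore at most
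$$M^{x_i^2}\sum_{p\ge2}\big(4L^2/\sqrt M\big)^p\le M^{x_i^2}.$$

Including $u$ itself, we obtain $\beta_i\le6s_i$ and $\mu_i\ge k/7$. Lemma 7.1 gives $\Omega(nkL)$ words. □

### 7.4 Larger Stretch

**Theorem 7.5:** *Let $k\le n^{1/4}$ and $\sigma\ge1$. Every $\sigma$-scheme for unweighted undirected graphs has size $\Omega(nk^{1/\lfloor\sigma\rfloor})$ words. In particular, size $O(n)$ requires $\sigma=\Omega(\log k)$.*

*Proof.* Let $h=\lfloor\sigma\rfloor$, $L=1$, $w_1=1$, and $s_1=\max\{1,\lfloor k^{1/h}/2\rfloor\}$.

If $k^{1/h}\ge2$, then Lemma 7.2 gives $\beta_1\le\sum_{p=0}^h(2s_1)^p\le2k$, so $\mu_1\ge s_1/3$. Otherwise, every source has degree 1 and the components are stars. Then $\beta_1\le1+2+4$, so $\mu_1\ge1/8$. In both cases, $\mu_1=\Omega(k^{1/h})$, and Lemma 7.1 applies. □

A larger exponent follows by applying the girth argument of [11] to components with $k$ vertices. For fixed $t$, the Erdős girth conjecture asserts that there are $k$-vertex graphs with $\Omega(k^{1+1/t})$ edges and no cycle of length at most $2t+1$. It is known for $t=1,2,3,5$ (see [11]).

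**Theorem 7.6:** *Fix $t$ for which the girth conjecture holds, and let $2\le k\le n$ and $\sigma<2t+1$. Every $\sigma$-scheme for unweighted undirected graphs has size $\Omega(nk^{1/t})$ bits.*

*Proof.* Take $\lfloor n/k\rfloor$ disjoint copies of such a graph, and keep each edge independently with probability $1/2$. Every ball has at most $k$ vertices, so a valid list contains all reachable vertices.

If an edge $(u,v)$ is kept, then $v$ is listed for $u$ with $\delta\le\sigma$. If it is deleted, then $d(u,v)\ge2t+1>\sigma$. The index thus determines $\Omega(nk^{1/t})$ independent uniform bits. □

## 8. CONCLUSIONS

We studied how much space is needed to retrieve all-distances sketches. For $k\le n^{1/4}$, exact retrieval costs $\Theta(nk\log n)$ words in the worst case. On undirected graphs with polynomially bounded integer lengths, stretch $1+\varepsilon$ lowers this to $\Theta(nk\,\varepsilon^{-1}\log(2/\varepsilon))$ in the range of Theorem 7.4, with retrieval time linear in the output. Larger stretch replaces $k$ by $k^{1/t}$, down to a constant number of words per vertex.

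Some gaps remain. Theorem 7.6 counts bits while Theorem 5.4 counts words, so they differ by a factor $\log n$. For stretch $1+\varepsilon$ and $k\le n^{1/4}$ outside the range of Theorem 7.4, our bounds differ by a factor of up to $\log(2/\varepsilon)$. Finally, $\varepsilon^{-1}\log(2/\varepsilon)$ exceeds $\ln n$ for small $\varepsilon$ and realistic $n$, so the savings on real networks remain to be measured.
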